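\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\toP}{\rightarrow_{\mathbb{P}}}

\begin{document}
\title[Limit theorems for the double-indexed Hill process]{A short proof of the limit theorems for the double-indexed functional Hill process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given the order statistics $X_{1,n}\leq \dots \leq X_{n,n}$ of a sample with extreme value index $\gamma \geq 0$, Lo and Ngom obtained the consistency and the Gaussian and non-Gaussian limit laws of
\begin{equation*}
T_{n}(f,s)=\sum_{j=1}^{k}f(j)\left( \log X_{n-j+1,n}-\log X_{n-j,n}\right)^{s}.
\end{equation*}
We derive all these statements from one pathwise inequality, common to the Fr\'echet and Gumbel domains. It comes from a deterministic bound for the increments of the log-quantile function on a nonrandom interval, followed by a homogeneity argument. The proof is elementary, covers every $s>0$, and needs weaker hypotheses in the Gaussian case.
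\end{abstract}

\keywords{Extreme value index; functional Hill process; log-spacings; Gaussian and non-Gaussian limit laws}

\maketitle

\section{Introduction}

\subsection{General introduction}

This note is about the asymptotic behaviour of a family of estimators of the extreme value index. Consider independent observations $X_{1},X_{2},\dots$, all greater than $1$, with distribution function (\textit{df}) $F$. We write $F\in D(G_{\gamma })$ when their maximum, affinely normalized, converges in law to
\begin{equation*}
G_{\gamma }(x)=\exp (-(1+\gamma x)^{-1/\gamma }),\qquad 1+\gamma x>0,
\end{equation*}
with $G_{0}(x)=\exp (-e^{-x})$. Limits are taken as $n\rightarrow \infty$, and the integers $k=k(n)$ satisfy
\begin{equation*}
1\leq k<n,\qquad k\rightarrow \infty ,\qquad k/n\rightarrow 0.
\end{equation*}
For $s>0$ and a function $f:\mathbb{N}^{\ast }\rightarrow \mathbb{R}_{+}$, not identically zero, put
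\begin{equation*}
T_{n}=T_{n}(f,s)=\sum_{j=1}^{k}f(j)\left( \log X_{n-j+1,n}-\log X_{n-j,n}\right) ^{s}.
\end{equation*}

When $f(j)=j$ and $s=1$, the ratio $T_{n}/k$ is the estimator of Hill \cite{hill}. Still for $s=1$, the weights $f(j)=j^{\tau }$ were treated by Diop and Lo \cite{dioplo} for $\tau >1/2$ and by Lo, Deme and Diop \cite{ldd} for $0<\tau \leq 1/2$. General weights are due to Lo and Deme \cite{lodeme}. Lo and Ngom \cite{longom} added the index $s$. Their main results, Theorems 2 and 3 of \cite{longom}, give the consistency and the limit law of $T_{n}$ for $\gamma \geq 0$.

The proofs in \cite{ldd,lodeme,longom} use a representation of the quantile function to compare $T_{n}$ with a sum of independent variables, and so does ours. For Hill's estimator, this method is already in Mason \cite{mason}. It has non-asymptotic versions due to Boucheron and Thomas \cite{bt} and to Lederer, Sabourin and Taheri \cite{lst}. Beirlant \textit{et al.} \cite{bdgs} study the exponential approximation of the individual log-spacings. These four works concern $\gamma >0$. For general $f$ and $s$, we know of no proof other than that of \cite{longom}.

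\subsection{Motivations and scope of the paper}

Most of the work in \cite{longom} lies in the comparison. The two domains are handled by separate stochastic expansions. In the Gumbel domain, Kolmogorov's theorem on random series controls the range of the uniform order statistics, and then ratios of an auxiliary function are expanded at consecutive random points. The mean value theorem, applied for $s\geq 1$, gives a remainder with random intermediate points and random envelopes. A transfer lemma is finally needed to relate this remainder to the hypotheses.

We replace these steps with three observations.

\begin{enumerate}
\item The $k+1$ smallest uniform order statistics lie in the nonrandom interval $[1/(nk),\lambda k/n]$ with probability $1-O(1/k)$, for any fixed $\lambda>1$. The comparison needs no other probability bound.

\item In both domains, the log-quantile function is a small term plus the integral, against $dt/t$, of a function that is almost constant on this interval. In the Gumbel domain, one sees this by moving the smooth part of the auxiliary function under the integral sign.

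\item If $|y-x|\leq Cr$, one should compare both $x^{s}$ and $y^{s}$ with $(x+r)^{s}$. By homogeneity, this gives exactly the remainder that appears in the hypotheses, for every $s>0$. No transfer lemma is then needed.
\end{enumerate}

The limit theorems and the form of their hypotheses belong to Lo and Ngom. Our contribution is the shorter argument, together with the extensions noted in Subsection \ref{remarks}. The complete proof consists of Subsection \ref{proofs} and the two short lemmas of Section \ref{tools}.

\subsection{Basics of Extreme Value Theory}

Put $Q(u)=\log F^{-1}(1-u)$ for $0<u<1$. The hypotheses of \cite{longom} are expressed through the functions $p$ and $b$ of the following classical representations.

\begin{theorem}[Karamata, de Haan]
\label{theo1}
Let $F\in D(G_{\gamma })$ with $\gamma \geq 0$. There are constants $c>0$ and $d$, and measurable functions $p$ and $b$ tending to $0$ at $0$, such that the following holds for $0<u<1$.

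\noindent (A) If $\gamma >0$, then
\begin{equation}
Q(u)=\log c+\log (1+p(u))-\gamma \log u+\int_{u}^{1}b(t)\frac{dt}{t}.  \label{repA}
\end{equation}

\noindent (B) If $\gamma =0$, then
\begin{equation}
Q(u)=d-a(u)+\int_{u}^{1}a(t)\frac{dt}{t},  \label{repB}
\end{equation}
where $a=(1+p)\ell $ and $\ell (u)=c\exp \left( \int_{u}^{1}b(t)t^{-1}dt\right) $.
\end{theorem}

Part (A) is Karamata's representation \cite[Theorem 1.3.1]{bgt}. Part (B) is \cite[Theorem 2.4.1]{dehaan}, applied to the \textit{df} of $\log X_{1}$, which is in $D(G_{0})$ when $F$ is (see \cite[Section 3.5]{dhf}). We fix one such representation.

Let $U_{1,n}<\dots <U_{n,n}$ be the order statistics of $n$ independent uniform variables on $(0,1)$. Since only laws matter, we take $\log X_{n-j+1,n}=Q(U_{j,n})$. The Malmquist--R\'enyi representation \cite[p.~336]{shwell} states that
\begin{equation}
x_{j}:=\log (U_{j+1,n}/U_{j,n})=E_{j}/j,\qquad 1\leq j\leq k,  \label{malm}
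\end{equation}
where, for each $n$, the $E_{j}$ are independent standard exponential variables.

\section{Our results}

Fix $f$ and $s$. Put $w_{j}=f(j)j^{-s}$ and
\begin{equation*}
a_{n}=\Gamma (s+1)\sum_{j=1}^{k}w_{j},\qquad \sigma _{n}^{2}=\sum_{j=1}^{k}w_{j}^{2},\qquad B_{n}=\max_{1\leq j\leq k}w_{j}/\sigma _{n}.
\end{equation*}
The two conditions on the weights are
\begin{gather}
\sum_{j\geq 1}w_{j}^{2}<\infty ,  \tag{K1}\\
\sum_{j\geq 1}w_{j}^{2}=\infty \quad \text{and}\quad B_{n}\rightarrow 0.  \tag{K2}
\end{gather}

Next fix one $\lambda >1$, and let $p_{n}$ and $b_{n}$ be the suprema of $|p|$ and $|b|$ on $(0,\lambda k/n]$. They are nonrandom and tend to $0$. To treat the two domains together, set
\begin{equation*}
(c_{n},\alpha _{n},\beta _{n})=
\begin{cases}
\left( \gamma ,\ p_{n}/\gamma ,\ b_{n}/\gamma \right) & \text{if }\gamma >0, \\[2pt]
\left( a(k/n),\ p_{n},\ \max (p_{n},\,b_{n}\log k)\right) & \text{if }\gamma =0,
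\end{cases}
\end{equation*}
and
\begin{equation*}
r_{j}=\alpha _{n}+\beta _{n}x_{j},\qquad R_{n}=\sum_{j=1}^{k}f(j)\,r_{j}\,(x_{j}+r_{j})^{s-1}.
\end{equation*}
The three conditions on this remainder are
\begin{equation*}
\text{(H0)}\ \ R_{n}/a_{n}\toP 0,\qquad \text{(H1)}\ \ R_{n}/\sigma _{n}\toP 0,\qquad \text{(H2)}\ \ R_{n}\toP 0.
\end{equation*}
For large $n$, $\sigma _{n}$ is bounded away from $0$. Moreover $\sigma _{n}\leq a_{n}/\Gamma (s+1)$. Hence
\begin{equation}
\text{(H2)}\Longrightarrow \text{(H1)}\Longrightarrow \text{(H0)}.  \label{chain}
\end{equation}

Finally, put $v_{s}=\{\Gamma (2s+1)-\Gamma (s+1)^{2}\}^{1/2}$, so that $F_{j}^{(s)}=(E_{j}^{s}-\Gamma (s+1))/v_{s}$ has mean $0$ and variance $1$. Convergence in law is denoted by $\leadsto$. We state consistency first, and then the limit laws.

\begin{theorem}
\label{theo2}
Let $F\in D(G_{\gamma })$, $0\leq \gamma <\infty $, let $s>0$, and assume (H0). Suppose that either

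\noindent 1) (K1) holds and $a_{n}\rightarrow \infty $, or

\noindent 2) (K2) holds.

\noindent Then
\begin{equation*}
(T_{n}/a_{n})^{1/s}/c_{n}\toP 1.
\end{equation*}
\end{theorem}

\begin{theorem}
\label{theo3}
Let $F\in D(G_{\gamma })$, $0\leq \gamma <\infty $, and let $s>0$.

\noindent 1) Under (K1) and (H2),
\begin{equation*}
T_{n}/c_{n}^{s}-a_{n}\leadsto v_{s}\,\mathcal{L}(f,s),\qquad \mathcal{L}(f,s)=\sum_{j=1}^{\infty }w_{j}F_{j}^{(s)},
\end{equation*}
where the series is built on an infinite sequence of independent standard exponential variables and converges in $L^{2}$.

\noindent 2) Under (K2) and (H1),
\begin{equation*}
\sigma _{n}^{-1}\left( T_{n}/c_{n}^{s}-a_{n}\right) \leadsto \mathcal{N}(0,v_{s}^{2}).
\end{equation*}
\end{theorem}

\subsection{Remarks and applications}
\label{remarks}

\subsubsection{General remarks on the conditions}

The sum in conditions (H0a), (H1a) and (H2a) of \cite{longom} equals $s\gamma ^{s}R_{n}$. The sum in (H0b), (H1b) and (H2b) equals $sR_{n}$. These six conditions are therefore (H0), (H1) and (H2), for $\gamma>0$ and $\gamma=0$ respectively.

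For $\gamma =0$, we have read the coefficient $p_{n}\vee b_{n}\log k$ of $E_j/j$ in \cite{longom} as $p_{n}\vee (b_{n}\log k)$. The reading $(p_{n}\vee b_{n})\log k$ is covered as well. It gives stronger hypotheses, because $r(x+r)^{s-1}=(x+r)^{s}\cdot r/(x+r)$ increases with $r$.

In view of (\ref{chain}), the statements above contain all of Theorems 2 and 3 of \cite{longom}. Their parts (A) correspond to $c_{n}=\gamma $ and their parts (B) to $c_{n}=a(k/n)$. In the two parts 2), the hypotheses (H1) and (H2) of \cite{longom} are weakened to (H0) and (H1) respectively. We need not assume $a_{n}^{-1}\sigma _{n}^{-1}\rightarrow 0$, nor $b_{n}\log k\rightarrow 0$, which is condition (CR1) there.

\subsubsection{The special case $p=0$}

Here $R_{n}=\beta _{n}(1+\beta _{n})^{s-1}\sum_{j\leq k}w_{j}E_{j}^{s}$. By Markov's inequality, (H0), (H1) and (H2) follow respectively from
\begin{equation*}
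\beta _{n}\rightarrow 0,\qquad \beta _{n}a_{n}/\sigma _{n}\rightarrow 0,\qquad \beta _{n}a_{n}\rightarrow 0,
\end{equation*}
for any real $s>0$. The first condition always holds when $\gamma >0$.

For Hill's estimator with $\gamma >0$, (H1) is equivalent to the usual bias condition $\sqrt{k}\,b_{n}\rightarrow 0$, whereas (H2) is equivalent to $kb_{n}\rightarrow 0$. So the weakening in Theorem \ref{theo3} is strict. This example also shows that (H1) and (H2) are not automatic, contrary to a remark in \cite[Subsection 2.2]{longom}. The inequality $\sum_{j\leq k}w_{j}\leq \sigma _{n}$ used there goes the other way. That remark does not affect the two theorems.

\subsection{Proofs}
\label{proofs}

The two theorems are proved at once. By (\ref{chain}), (H0) holds in all cases. We compare $T_{n}/c_{n}^{s}$ with
\begin{equation*}
S_{n}=\sum_{j=1}^{k}f(j)x_{j}^{s}=a_{n}+v_{s}\sum_{j=1}^{k}w_{j}F_{j}^{(s)},
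\end{equation*}
which has mean $a_{n}$ and variance $v_{s}^{2}\sigma _{n}^{2}$.

Note first that $\beta _{n}\leq 1$ for large $n$. This is immediate if $\gamma >0$ or if (CR1) holds. In general, $\beta _{n}>1$ gives $r_{j}\geq (x_{j}+r_{j})/2$, and so $R_{n}\geq S_{n}/2$. If this happened for infinitely many $n$, (H0) would force $S_{n}/a_{n}\toP 0$ along them. That is impossible for variables with mean $1$ and bounded variance, since they are uniformly integrable.

From now on, $n$ is so large that $\beta _{n}\leq 1$, $p_{n}\leq 1/2$, $k\geq \max (3,\lambda )$ and $\lambda k<n$.

\medskip
\noindent \textbf{Step 1. A nonrandom interval.}
Let $I_{n}=[1/(nk),\lambda k/n]$, and let $\Omega _{n}$ be the event that $U_{1,n},\dots ,U_{k+1,n}$ all lie in $I_{n}$. The union bound gives $\mathbb{P}(U_{1,n}<1/(nk))\leq 1/k$. The number of uniform variables in $(0,\lambda k/n]$ has mean $\lambda k$ and variance at most $\lambda k$, and it is at most $k$ when $U_{k+1,n}>\lambda k/n$. By Chebyshev's inequality,
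\begin{equation}
\mathbb{P}(\Omega _{n}^{c})\leq \frac{1}{k}+\frac{\lambda }{(\lambda -1)^{2}k}\rightarrow 0.  \label{window}
\end{equation}

\medskip
\noindent \textbf{Step 2. The increments of $Q$.}
Put
\begin{equation*}
(h,g)=
\begin{cases}
\left( \log (1+p),\ \gamma +b\right) & \text{if }\gamma >0, \\[2pt]
\left( -p\ell ,\ (1+p-b)\ell \right) & \text{if }\gamma =0.
\end{cases}
\end{equation*}
Then, for $u<v$ in $I_{n}$,
\begin{equation}
Q(u)-Q(v)=h(u)-h(v)+\int_{u}^{v}g(t)\frac{dt}{t}.  \label{incr}
\end{equation}
For $\gamma >0$, this is (\ref{repA}). For $\gamma =0$, it follows from (\ref{repB}), since $a=p\ell +\ell $ and $\ell (u)-\ell (v)=\int_{u}^{v}b(t)\ell (t)t^{-1}dt$. We claim that, with $M=6e^{4}$,
\begin{equation}
|h/c_{n}|\leq M\alpha _{n}\quad \text{and}\quad |g/c_{n}-1|\leq M\beta _{n}\qquad \text{on }I_{n}.  \label{bounds}
\end{equation}
For $\gamma >0$, this is clear from $|\log (1+p)|\leq 2p_{n}$ and $|b|\leq b_n$. For $\gamma =0$, every $t\in I_{n}$ satisfies $|\log (nt/k)|\leq 2\log k$. Thus $\ell (t)/c_{n}=e^{\theta }$, where
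\begin{equation*}
|\theta |=\Big|\int_{t}^{k/n}b(z)\frac{dz}{z}-\log (1+p(k/n))\Big|\leq 2b_{n}\log k+2p_{n}\leq 4\beta _{n}\leq 4.
\end{equation*}
Hence $|h/c_{n}|\leq e^{4}\alpha_{n}$ and $|g/c_{n}-1|\leq |e^{\theta }-1|+(p_{n}+b_{n})e^{\theta }\leq 6e^{4}\beta _{n}$, which proves (\ref{bounds}).

\medskip
\noindent \textbf{Step 3. The pathwise inequality.}
Put $y_{j}=(Q(U_{j,n})-Q(U_{j+1,n}))/c_{n}\geq 0$, so that $T_{n}/c_{n}^{s}=\sum_{j\leq k}f(j)y_{j}^{s}$. On $\Omega _{n}$, formulas (\ref{malm}), (\ref{incr}) and (\ref{bounds}) give
\begin{equation*}
|y_{j}-x_{j}|\leq 2M\alpha _{n}+M\beta _{n}x_{j}\leq 2Mr_{j},\qquad 1\leq j\leq k.
\end{equation*}
Apply Lemma \ref{lemma1} below with $C=2M$, multiply by $f(j)$ and sum. With $K$ depending only on $s$, we obtain
\begin{equation}
\left\vert T_{n}/c_{n}^{s}-S_{n}\right\vert \leq KR_{n}\qquad \text{on }\Omega _{n}.  \label{key}
\end{equation}

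\medskip
\noindent \textbf{Step 4. Conclusion.}
By (\ref{window}) and (\ref{key}), the difference $T_{n}/c_{n}^{s}-S_{n}$ is $o_{\mathbb{P}}(a_{n})$ under (H0), $o_{\mathbb{P}}(\sigma _{n})$ under (H1), and $o_{\mathbb{P}}(1)$ under (H2). It is therefore enough to prove each assertion with $S_{n}$ in place of $T_{n}/c_{n}^{s}$.

In Theorem \ref{theo2}, we have $\sigma _{n}/a_{n}\rightarrow 0$. In case 1), this is because $\sigma _{n}$ is bounded. In case 2), the inequality $\sigma _{n}^{2}\leq B_{n}\sigma _{n}\sum_{j\leq k}w_{j}$ gives $\sigma _{n}/a_{n}\leq B_{n}/\Gamma (s+1)$. So $S_{n}/a_{n}\toP 1$ by Chebyshev's inequality, and we take $s$-th roots.

In part 1) of Theorem \ref{theo3}, $(S_{n}-a_{n})/v_{s}$ has the law of the $k$-th partial sum of $\mathcal{L}(f,s)$. This series converges in $L^{2}$, because its terms are orthogonal and $\sum w_{j}^{2}<\infty $. Part 2) is Lemma \ref{lemma2} with $\xi _{j}=F_{j}^{(s)}$. Both theorems are proved. \qed

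\section{Technical results}
\label{tools}

\subsection{Technical lemmas}

The first lemma is the homogeneity argument used in Step 3.

\begin{lemma}
\label{lemma1}
Let $s>0$ and $C\geq 1$. There is a constant $K=K(s,C)$ such that
\begin{equation*}
|y^{s}-x^{s}|\leq K\,r\,(x+r)^{s-1}
\end{equation*}
whenever $x>0$, $y\geq 0$, $r\geq 0$ and $|y-x|\leq Cr$.
\end{lemma}

\begin{proof}
By homogeneity, we may assume that $x+r=1$. Then $x,y\in [0,C]$, $|x-1|=r$ and $|y-1|\leq (C+1)r$. The function $(z^{s}-1)/(z-1)$ extends continuously to $[0,C]$, so it is bounded there by some $L$. Hence
\begin{equation*}
|y^{s}-x^{s}|\leq |y^{s}-1|+|x^{s}-1|\leq L(C+2)r. \qedhere
\end{equation*}
\end{proof}

The second lemma is a well-known special case of Lindeberg's theorem. We include the textbook proof.

\begin{lemma}
\label{lemma2}
Let $\xi _{1},\xi _{2},\dots$ be independent and identically distributed, with mean $0$ and variance $1$. If $B_{n}\rightarrow 0$, then $\sigma _{n}^{-1}\sum_{j\leq k}w_{j}\xi _{j}\leadsto \mathcal{N}(0,1)$.
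\end{lemma}

\begin{proof}
The characteristic function $\varphi $ of $\xi _{1}$ satisfies $\varphi (z)-e^{-z^{2}/2}=o(z^{2})$ as $z\rightarrow 0$. Fix $t$ and put $z_{j}=tw_{j}/\sigma _{n}$. Then $\sum_{j\leq k}z_{j}^{2}=t^{2}$ and $\max_{j\leq k}|z_{j}|=|t|B_{n}\rightarrow 0$. Since $\varphi (z_{j})$ and $e^{-z_{j}^{2}/2}$ have modulus at most $1$,
\begin{equation*}
\Big|\prod_{j=1}^{k}\varphi (z_{j})-e^{-t^{2}/2}\Big|\leq \sum_{j=1}^{k}\big|\varphi (z_{j})-e^{-z_{j}^{2}/2}\big|=o(1)\sum_{j=1}^{k}z_{j}^{2}\rightarrow 0. \qedhere
\end{equation*}
\end{proof}

\end{document}
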